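# When is the regularization path of hard-thresholded $K$-means nested?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HT $K$-means method of Raymaekers and Zamar selects variables through an $\ell_0$ penalty on the cluster centers. Its authors expected the active sets to be nested on small datasets, and observed that variables leave and return when there are many noise variables. We locate this transition for exact minimizers with $K=2$. Consider their Gaussian simulation model with a fixed signal, $n$ observations and $p=O(n)$ variables. The path is nested with probability tending to one if and only if $p=o(n^{1/6})$. At the transition, the number of drop-outs has a Poisson limit whose mean we identify. The result also gives sharp thresholds for the path stopped by AIC or BIC. For arbitrary data, every sequence of subsets of strictly increasing size from the empty to the full set is the path of a dataset with at most $p+2$ observations. Some sequences need order $p$ observations.

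## 1 Introduction

$K$-means is often combined with variable selection, because uninformative variables can hide the groups that other variables reveal. In HT $K$-means, proposed by Raymaekers and Zamar (2020; RZ below), each variable with non-zero cluster centers is charged a price $\lambda$. Lowering $\lambda$ produces a sequence of active sets, called the regularization path.

RZ use the order of entry to identify important variables, and their gap method chooses $\lambda$ by examining each addition in turn. Both uses are most natural when the active sets are nested. RZ consider nestedness likely for small datasets. They report that it fails with many noise variables and adapt the gap method accordingly, but they do not quantify either observation.

A small example shows what can happen. Take four observations on the three variables $(1,1,-1,-1)$, $(2,-2,1,-1)$ and $(1,-1,2,-2)$, and standardize the variables. The best split into two clusters explains the following amount of variance.

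| Variables | 1 | 2 | 3 | 1, 2 | 1, 3 | 2, 3 | 1, 2, 3 |
|---|---|---|---|---|---|---|---|
| Explained variance | 1 | 0.9 | 0.9 | 1 | 1 | 1.8 | 1.8 |

The active set is $\{1\}$ for $0.8<\lambda<1$ and $\{2,3\}$ for $0<\lambda<0.8$. The first variable to enter is discarded at the next step.

Existing theory for sparse $K$-means treats risk and selection at a given value or sequence of tuning parameters. See Sun et al. (2012), Chang et al. (2018), Levrard (2018) and RZ. We know of no earlier result on the probability that its path is nested.

The closest results concern supervised problems. Su (2018) proved that, under a Gaussian design, the lasso path with high probability has no drop-out among its first $c\sqrt{n/\log p}$ selections. Mairal and Yu (2012) constructed lasso paths of exponential length. Cover and Van Campenhout (1977) showed that in classification the error probabilities of feature subsets can have any ordering compatible with inclusion.

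We determine the limiting probability of a nested path in the two-cluster simulation model of RZ. Nestedness is lost when $p$ is of order $n^{1/6}$, even though the noise variables are independent and Gaussian. We also give a worst-case construction in the spirit of Cover and Van Campenhout, with a sample size of optimal order.

Section 2 describes the path, Section 3 states the main results, and Section 4 applies them to the selection of $\lambda$. All proofs are in the Supplementary material.

## 2 Methodology

### 2.1 The regularization path

Throughout, $K=2$. Let $x_1,\dots,x_n\in\mathbb R^p$ be the data. Let $s_j^2$ be the empirical variance of variable $j$, with divisor $n$, and let $\tilde x_i$ be the standardized observations. HT $K$-means minimizes

$$\frac1n\sum_{k=1}^2\sum_{i\in C_k}\|\tilde x_i-m_k\|^2+\lambda\,\#\{j:(m_{1j},m_{2j})\ne0\}$$

over partitions $(C_1,C_2)$ and centers $m_1,m_2$. As in the theory of RZ, we study global minimizers.

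For a set $S$ of variables, let $F(S)$ be the largest between-cluster sum of squares of the standardized variables in $S$, over all partitions. For $\lambda>0$, the active set maximizes $F(S)/n-\lambda|S|$.

**Definition 1.** Let $J$ be a real function on the subsets of a finite set. As $t$ decreases through $\mathbb R$, the maximizers of $J(B)-t|B|$ change at finitely many breakpoints, and their size increases at each one. A breakpoint is a *drop-out* if the maximizers $B$ just before it and $B'$ just after it are unique and $B\not\subset B'$.

We write $N(\lambda)$ for the number of drop-outs of $F/n$ in $(\lambda,\infty)$.

### 2.2 Two elementary properties

A bar denotes an average over the observations.

**Proposition 1.**

(a) *For $S\neq\emptyset$,*
$$\frac{F(S)}n=\max_\ell\ \frac{\big(\overline{|\ell|}\big)^2-\big(\bar\ell\big)^2}{\sum_js_j^2\beta_j^2},\tag{1}$$
*where $\ell(x)=\beta_0+\beta\cdot x$ and $\beta\ne0$ is supported on $S$.*

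(b) *Suppose that $|J(B)-\sum_{j\in B}\tau_j|\le\epsilon$ for all $B$. If $J$ has a drop-out at $t$, then $|\tau_j-t|\le2\epsilon$ for at least three indices $j$.*

## 3 Drop-outs along the path

We make the following assumptions.

a) The integer $s\ge1$ and the separation $\mu>0$ are fixed, and $s<p=O(n)$.

b) The observations are independent. The first $s$ variables follow the mixture $\frac12\mathcal N(\mu\mathbf 1_s,I_s)+\frac12\mathcal N(-\mu\mathbf 1_s,I_s)$. The others are independent $\mathcal N(0,1)$ noise variables, independent of the first $s$.

This is the two-cluster model of RZ, who take $s=50$. For $n\ge3$, distinct sets of equal size almost surely have different values of $F$. The active set is therefore unique between breakpoints, and the path is nested exactly when $N(0)=0$.

Let $\phi$ be the density of $Z\sim\mathcal N(0,1)$, and put

$$\psi(t)=\mathbb E|t+Z|,\qquad a=\mu\sqrt s,\qquad v=1+\mu^2,\qquad \omega=\frac{2v\phi(a)}{\psi(a)}.$$

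The number $\omega$ lies in $(0,1)$ and measures the overlap of the clusters.

We also need a universal constant. For $D\subset\{1,2,3\}$ with $|D|\ge2$, let $\gamma_D$ be independent centered normal variables with variances

$$\frac{3\sqrt3-2\sqrt2-1}{8}\quad(|D|=2),\qquad\frac{6\sqrt2-3\sqrt3-3}{8}\quad(|D|=3).$$

Set $W_\infty(B)=\sum_D\gamma_D(-1)^{|B\cap D|}$. For a function $W$ on the subsets of $\{1,2,3\}$, let $\operatorname{Ar}(W)$ be the area of the set of $(t_2,t_3)\in\mathbb R^2$ for which

$$B\mapsto W(B)+t_2\mathbf 1_{\{2\in B\}}+t_3\mathbf 1_{\{3\in B\}}\tag{2}$$

has a drop-out. The constant $\kappa_0=\mathbb E\operatorname{Ar}(W_\infty)$ is positive and finite. Define

$$\Lambda_n(\lambda)=\frac{2\kappa_0}{27\pi^2}\,\frac{\omega}{1-\omega}\,\frac{p^3}{\sqrt n}\,\exp\Big\{-\frac32(1-\omega)n\lambda\Big\}.$$

**Theorem 1.** *Assume a) and b), and let $\lambda_n\ge0$ be deterministic.*

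1. *If $\Lambda_n(\lambda_n)\to\Lambda\in[0,\infty)$, then $N(\lambda_n)$ converges in distribution to a Poisson variable with mean $\Lambda$. With probability tending to one, each of these drop-outs replaces one noise variable by two others, and the discarded variable returns at the next breakpoint.*
2. *If $\Lambda_n(\lambda_n)\to\infty$, then $N(\lambda_n)\to\infty$ in probability.*

The exponent $1/6$ has a simple heuristic explanation. Adding a noise variable tilts the separating hyperplane by about $n^{-1/2}$, which relabels about $\sqrt n$ observations. This changes the contribution of any other noise variable to $F$ by about $n^{-1/4}$. By Proposition 1(b), a drop-out needs three variables whose contributions agree to that precision. There are about $p^3n^{-1/2}$ such triples. The scale $n^{-1/4}$ is the one familiar from the quantile expansions of Bahadur (1966) and Kiefer (1967).

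Without distributional assumptions, the path can be far less regular.

**Theorem 2.** *Let $\emptyset=S_0,S_1,\dots,S_L=\{1,\dots,p\}$ be any sets of strictly increasing size. There is a standardized dataset with $L+2\le p+2$ observations whose HT $2$-means path is exactly this sequence. Conversely, there is a constant $c>0$ such that, for large $p$, some such sequence is not the path of any dataset with fewer than $cp$ observations.*

**Remark 1 (Number of exits).** A step from a set of size $t$ removes at most $\min(t,p-t-1)$ variables. Take $|S_t|=t$ in Theorem 2, with consecutive sets as disjoint as possible. This attains every one of these bounds, so the largest possible total number of exits is exactly $\lfloor(p-1)^2/4\rfloor$.

## 4 Consequences for the selection of $\lambda$

We read the AIC and BIC of RZ as the unnormalized within-cluster sum of squares plus $2K$ or $K\log n$ per active variable. On the exact path they select the solutions at $\lambda=4/n$ and $\lambda=2\log n/n$. Applying Theorem 1 along subsequences gives the following.

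**Corollary 1.** *Under a) and b),*
$$\sup_{\lambda\ge0}\big|\Pr\{N(\lambda)=0\}-e^{-\Lambda_n(\lambda)}\big|\to0.$$
*In particular, the probability of nestedness tends to one*

- *for the whole path if and only if $p=o(n^{1/6})$;*
- *for the path down to the AIC solution if and only if $p=o(n^{1/6})$;*
- *for the path down to the BIC solution if and only if $p=o(n^{7/6-\omega})$.*

Thus, if $p/n^{1/6}\to\infty$ in this model, then with probability tending to one no ranking of the variables reproduces the path, even down to the AIC solution.

**Remark 2 (Scope).** The results concern the exact path over a continuum of penalties. A coarse grid may miss a short drop-out, and Lloyd's algorithm may return a local optimum. We do not treat $K>2$.

## References

Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* 37, 577–580.

Chang, X., Y. Wang, R. Li and Z. Xu (2018). Sparse $k$-means with $\ell_\infty/\ell_0$ penalty for high-dimensional data clustering. *Statist. Sinica* 28. arXiv:1403.7890.

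Cover, T. M. and J. M. Van Campenhout (1977). On the possible orderings in the measurement selection problem. *IEEE Trans. Syst. Man Cybern.* 7, 657–661.

Erdős, L., A. Knowles and H.-T. Yau (2013). Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* 14, 1837–1926.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* 38, 1323–1342.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* 26, 755–770.

Levrard, C. (2018). Sparse oracle inequalities for variable selection via regularized quantization. *Bernoulli* 24. arXiv:1406.3334.

Mairal, J. and B. Yu (2012). Complexity analysis of the lasso regularization path. *Proc. ICML*.

Raymaekers, J. and R. H. Zamar (2020). Regularized $K$-means through hard-thresholding. arXiv:2010.00950. Journal version: *J. Mach. Learn. Res.* 23(93), 1–48, 2022.

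Su, W. J. (2018). When is the first spurious variable selected by sequential regression procedures? *Biometrika* 105. arXiv:1708.03046.

Sun, W., J. Wang and Y. Fang (2012). Regularized $k$-means clustering of high-dimensional data and its asymptotic consistency. *Electron. J. Stat.* 6, 148–167.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 167–178.

Yamamoto, W. and N. Shinozaki (2000). On uniqueness of two principal points for univariate location mixtures. *Statist. Probab. Lett.* 46, 33–42.

## Supplementary material

### A. Proof of Proposition 1

(a) Using the centers $c\pm tu$, with $\|u\|=1$ and $t\ge0$, reduces the average squared error by

$$2t\,\overline{|u\cdot(\tilde x-c)|}-t^2-\|c\|^2.$$

For a given $\tau=u\cdot c$, the best choice is $c=\tau u$. Maximizing over $t$ then gives $\big(\overline{|u\cdot\tilde x-\tau|}\big)^2-\tau^2$, which is (1) in standardized coordinates.

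(b) At a drop-out, $|B'\setminus B|>|B\setminus B'|\ge1$, so $|B\triangle B'|\ge3$. Each $j\in B\triangle B'$ belongs to one maximizer and not to the other. Removing it from the first gives $\tau_j-t\ge-2\epsilon$. Adding it to the second gives $\tau_j-t\le2\epsilon$. ∎

### B. Reduction to the noise variables

Sections B–E prove Theorem 1. Part 2 follows from part 1 by increasing $\lambda_n$ until $\Lambda_n(\lambda_n)$ equals an arbitrarily large constant. We therefore assume $\Lambda_n(\lambda_n)\to\Lambda<\infty$.

Put $x_*=\sqrt{(1-\omega)n\lambda_n}$. After decreasing $\lambda_n$ if necessary when $\Lambda=0$, we have

$$pe^{-x_*^2/2}\le Cn^{1/6},\qquad x_*^2\le4\log n.\tag{3}$$

The constants $c,C>0$ do not depend on $n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. Following Erdős et al. (2013), we write $X\prec X'$ or $X=O_\prec(X')$ if, for every $\varepsilon>0$, w.o.p. $|X|\le n^\varepsilon X'$ simultaneously over all indices. A bound stated for $\|\theta\|\prec r$ holds on $\|\theta\|\le n^\varepsilon r$ at the cost of a factor $n^{C\varepsilon}$.

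Let $S_*=\{1,\dots,s\}$, and let $V=s^{-1/2}\sum_{j\le s}x_j$ be the normalized sum of the informative coordinates of an observation. Its density is smooth and even, and equals $\phi(a)$ at zero. Put $f(0)=2/\pi$ and $f(k)=\psi(\mu\sqrt k)^2/v$ for $1\le k\le s$.

**Lemma 1.** *The function $f$ is strictly increasing, and strictly convex on $\{1,\dots,s\}$. If $S\ne\emptyset$ contains $k$ informative variables, the population version of (1) has maximum $f(k)$. For $k=s$, only multiples of $V$ attain it. Moreover $\omega<1$ and $2\phi(a)\psi(a)<1$.*

*Proof.* We use $\psi''=2\phi$ and $\psi=t\psi'+\psi''$. For $t>0$,

$$(\psi\psi'/t)'=\psi''(t\psi-\psi')/t^2>0,$$

because $\psi'(t)\le t\psi(0)$. Hence $u\mapsto\psi(\sqrt u)^2$ is strictly convex, with value and slope $2/\pi$ at zero. This gives the claims about $f$.

Next, $\psi'(a)>a\psi''(a)$ gives $\psi(a)>2(1+a^2)\phi(a)$, so $\omega<1$. Also $2\phi(a)\psi(a)\le2\phi(a)\sqrt{1+a^2}<1$.

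Let $X=\pm b+Z$ with an independent fair sign and $b\ge0$. We claim that

$$(\mathbb E|X-\tau|)^2-\tau^2<\psi(b)^2\qquad(\tau\ne0).\tag{4}$$

Statements of this kind belong to the theory of principal points (Yamamoto and Shinozaki, 2000). We give a direct proof.

Define $\Psi$ on $(0,1]$ by $\Psi(1-\psi'(t)^2)=\psi''(t)$. Its derivative at this point is $t/(2\psi'(t))$, which increases with $t>0$. So $\Psi$ is concave.

The ratio $\Psi(u)/\sqrt u$ is strictly increasing, which amounts to $1-\psi'^2-\psi'\psi''/t>0$ for $t>0$. Indeed, this expression vanishes at infinity and has derivative $t^{-2}\psi''\{(1-t^2)\psi'-t\psi''\}$. The term in braces vanishes at zero and has derivative $-2t\psi'<0$.

Put $\varrho_\pm=\psi'(\pm b-\tau)$, $\varrho=(\varrho_++\varrho_-)/2\neq0$ and $d=(\varrho_+-\varrho_-)/2$. Choose $t$ with $\psi'(t)=d/\sqrt{1-\varrho^2}$. The two properties of $\Psi$ and the convexity of $\psi$ give

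$$\mathbb E[X\operatorname{sign}(X-\tau)]\le bd+\Psi(1-\varrho^2-d^2)<\sqrt{1-\varrho^2}\,\{b\psi'(t)+\psi''(t)\}\le\sqrt{1-\varrho^2}\,\psi(b).$$

Thus $\mathbb E|X-\tau|<\sqrt{1-\varrho^2}\,\psi(b)-\tau\varrho$, and Cauchy–Schwarz yields (4).

Normalize $\ell$ so that the population denominator in (1) is one. Split this denominator as $u_1+u_2+u_3$, according to the components of $\beta$ along the sum of the $k$ informative variables, in the other informative directions, and in the noise directions. Then $\ell$ is distributed as $\pm b+\sigma Z+\beta_0$, with

$$b^2=u_1k\mu^2/v,\qquad\sigma^2=(u_1+u_2)/v+u_3.$$

The function $\sigma^2\psi(b/\sigma)^2$ is convex and homogeneous in $(b^2,\sigma^2)$. By (4), the ratio in (1) is at most $u_1f(k)+(1-u_1)2/\pi$, strictly so if $\beta_0\ne0$. The value $f(k)$ is attained by the sum of the $k$ informative variables, or by one noise variable if $k=0$. ∎

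Let $U$ be an $s\times(s-1)$ matrix whose columns form an orthonormal basis of $\mathbf 1_s^\perp$. Put

$$w_i=\big(1,\ U^\top(x_{ij})_{j\le s},\ (x_{ij})_{j>s}\big)\in\mathbb R^p.$$

Apart from its first entry, $w_i$ is standard normal, and it is independent of $V_i$. Let $L(\theta)$ be $n$ times the ratio in (1) for

$$\ell_i(\theta)=V_i+\theta\cdot w_i/\sqrt n.$$

Let $H_0$ be diagonal, with first entry $1/\psi(a)$, next $s-1$ entries $\psi(a)$, and remaining entries $\psi(a)/v$. By Lemma 1, $H_0-2\phi(a)\mathrm{Id}$ is positive definite.

As in the analysis of $L_1$ regression (Knight, 1998), we use the remainder

$$r(y,\alpha)=|y+\alpha|-|y|-\alpha\operatorname{sign}y=2(|\alpha|-|y|)_+\mathbf 1_{\{y\alpha<0\}}\qquad(y\neq0).$$

It satisfies $\mathbb Er(V,\alpha)=\phi(a)\alpha^2+O(\alpha^4)$ and $\mathbb Er(V,\alpha)^2\le C|\alpha|^3$.

**Lemma 2.** *For $S\neq\emptyset$ with $k$ informative and $m$ noise variables, put $d_S=m\log(ep/m)+\log^2n$. There is $c_0>0$ such that, w.o.p., for all $S$:*

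1. *$F(S)\le F(S_*)+Cd_S$.*
2. *If $d_S\le c_0n$, then $|F(S)/n-f(k)|\le C\sqrt{d_S/n}$.*
3. *If also $S\supset S_*$, then $F(S)=L(\hat\theta)$ for some $\hat\theta$ supported on $S$ with $\|\hat\theta\|^2\le Cd_S$.*

*Proof.* W.o.p., every $s_j^2$ is within $C\log n/\sqrt n$ of the population variance. The between-cluster sum of squares of a partition is $\sum_{j\in S}(\sum_ic_ix_{ij})^2/s_j^2$, where $(c_i)$ is its centered unit contrast. Sub-Gaussian tails and a union bound show that this is at most $C\{n_1\log(en/n_1)+d_S\}$, where $n_1$ is the smaller cluster size. In particular $F(S)\le Cn$, which proves statement 1 when $d_S>c_0n$.

Splitting a single variable at zero shows that $F(S)\ge n/2$. If $d_S\le c_0n$ and $c_0$ is small, both optimal clusters therefore have size at least $cn$, and their centers are bounded. So (1) is attained with denominator one and bounded coefficients.

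The centered processes $\sum_i|\ell(x_i)|$ and $\sum_i\ell(x_i)$ have sub-Gaussian increments, with parameter $C\sqrt n$ times the distance between coefficient vectors. Apply Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) and a union bound over $S$. The oscillation of either process on a given ball of radius $\rho$, with slopes supported on $S$, is then at most $C\rho\sqrt{nd_S}$. Taking $\rho=C$ proves statement 2.

Let $S\supset S_*$. The population ratio depends only on $(u_1,u_2,u_3,\beta_0)$. By Lemma 1 and compactness, the optimal $\ell$ is a multiple of $V+\hat\eta\cdot w$, where $\|\hat\eta\|$ is small if $c_0$ is small. The population ratio at $V+\eta\cdot w$ is

$$f(s)-\frac{\psi(a)}v\,\eta^\top\{H_0-2\phi(a)\mathrm{Id}\}\eta+O(\|\eta\|^4).$$

Use the oscillation bound on balls around $V$ with dyadic radii in $[1/n,1]$. Since the ratio is a smooth function of its three ingredients,

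$$0\le L(\sqrt n\hat\eta)-L(0)\le-cn\|\hat\eta\|^2+C\sqrt{nd_S}\,(\|\hat\eta\|+1/n).$$

This proves statement 3 and $F(S)\le L(0)+Cd_S$. Statement 1 follows because $L(0)\le F(S_*)$ and $F$ is monotone. ∎

Fix a small $\delta\in(0,1/4)$. Suppose $S$ contains $m>n^{1-\delta}$ noise variables. Then (3) gives $n\lambda_n\ge\log n$, while $p=O(n)$ gives $d_S\le m(\delta\log n+C)$. For $\delta$ small enough, statement 1 shows that $S_*$ beats $S$ at every $\lambda\ge\lambda_n$.

All other non-empty sets satisfy $F(S)/n=f(k)+o(1)$ uniformly. Put $\lambda_0=\{f(s)-f(s-1)\}/(2s)$. By Lemma 1, w.o.p.:

- For $\lambda\ge\lambda_0$, the active set is empty, a single informative variable, or $S_*$. This part of the path is nested.
- For $\lambda_n\le\lambda\le\lambda_0$, the active set is $S_*$ together with at most $n^{1-\delta}$ noise variables.

From now on, $S,A,B,T$ denote sets of noise variables.

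### C. Expansions of the objective

Suppose $\theta$ has at most $k$ non-zero noise coordinates, where $1\le k\le n^{1-\delta}$, and $\|\theta\|\prec\sqrt k$.

We will repeatedly use the following bound. Consider sums of independent centered terms with total variance at most $\mathcal V$ and sub-Gaussian norms at most $b$. Each term $X$ satisfies

$$\mathbb E|X|^q\le q!\,(\operatorname{Var}X+b^2/n)(Cb\log n)^{q-2}\qquad(q\ge2).$$

Bernstein's inequality therefore bounds $n^{Cd}$ such sums simultaneously by $O_\prec(\sqrt{d\mathcal V}+db)$. Our sums are polynomially Lipschitz in their parameters. By a net argument, the bound thus extends to $n^{Cd}$ balls of dimension at most $Cd$ and polynomial radius. We suppress the discretization error $n^{-10}$. In particular,

$$\sum_ir(V_i,\theta\cdot w_i/\sqrt n)=\phi(a)\|\theta\|^2+O_\prec(k^{5/4}n^{-1/4}).\tag{5}$$

Let $Q(\theta)$ be the denominator in (1). Put $c_n=2\overline{|V|}/Q(0)$ and $M(\theta)=\{L(\theta)-L(0)\}/c_n$. The quantities $\sum_i(|\ell_i|-|V_i|)$, $n\bar\ell^2$ and $n\{Q(\theta)-Q(0)\}$ are all $O_\prec(k)$. Expanding the ratio gives

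$$M(\theta)=\sum_i(|\ell_i|-|V_i|)-\frac{n(\bar\ell^2-\bar V^2)}{2\overline{|V|}}-\frac{\overline{|V|}}{2Q(0)}\,n\{Q(\theta)-Q(0)\}+O_\prec(k^2/n).$$

The two middle terms form a quadratic polynomial in $\theta$. To read off its linear part, define

$$\chi_i=\operatorname{sign}(V_i)w_i-\Big(\frac{V_i}{\psi(a)},\ \frac{\psi(a)}{v\sqrt s}U^\top(x_{ij}^2)_{j\le s},\ 0\Big).$$

By symmetry and exchangeability, $\chi_i$ has mean zero given $|V_i|$. All empirical means and variances are within $O_\prec(n^{-1/2})$ of their population values. Hence

$$M(\theta)=\frac1{\sqrt n}\sum_i\chi_i\cdot\theta-\frac12\theta^\top H_0\theta+\sum_ir(V_i,\theta\cdot w_i/\sqrt n)+R(\theta)+O_\prec(k^2/n).\tag{6}$$

Here $R$ is a quadratic polynomial with $R(0)=0$. For two vectors of the kind considered, it satisfies $R(\theta)-R(\theta')\prec kn^{-1/2}\|\theta-\theta'\|$.

We now separate the observations near the boundary from the others. Define

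$$I=\{i:|V_i|\le n^{-3/8}\},\qquad g=\frac1{\sqrt n}\sum_{i\notin I}\chi_i,\qquad H=H_0-2\phi(a)\frac{|I|}{\mathbb E|I|}\mathrm{Id}.$$

We have $\mathbb E|I|\asymp n^{5/8}$ and $|I|/\mathbb E|I|=1+O_\prec(n^{-5/16})$, and we condition on such an $I$. Let $h$ be the common noise entry of $H$, so that

$$h=(1-\omega)\psi(a)/v+O_\prec(n^{-5/16}).$$

The $g_j$ with $j>s$ are independent $\mathcal N(0,1-|I|/n)$ variables. They are independent of the informative variables and of the observations in $I$. We call $|g_j|$ the *score* of variable $j$.

By (3), the scores have intensity at most $Cn^{1/6}$ on $\{y\ge0:y^2\ge x_*^2-2\}$, and $O_\prec(n^{1/6})$ of them lie there. An *initial segment* is a set $\{j>s:|g_j|>y\}$ with $y$ in this range.

Put $G(S)=\{F(S_*\cup S)-L(0)\}/c_n$. This is the maximum of $M$ over vectors supported on $S_*\cup S$, attained at the point $\hat\theta^S$ given by Lemma 2. Let $\theta^S$ be the restriction of $H^{-1}g$ to $S_*\cup S$.

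Omitting $I$ changes each coordinate of $n^{-1/2}\sum_i\chi_i$ by $O_\prec(n^{-3/16})$. So (5) and (6) give

$$M(\theta)=g\cdot\theta-\tfrac12\theta^\top H\theta+O_\prec(k\rho_k),\qquad\rho_k=(k/n)^{1/4}+n^{-3/16}.$$

For $|S|\le k$, it follows that

$$G(S)=G(\emptyset)+\sum_{j\in S}\frac{g_j^2}{2h}+O_\prec(k\rho_k),\qquad\|\hat\theta^S-\theta^S\|^2\prec k\rho_k.\tag{7}$$

The finer fluctuations are carried by

$$Y(\theta)=\sum_{i\in I}\Big\{|\ell_i(\theta)|-|V_i|-\mathbb E\big[|\ell_i(\theta)|-|V_i|\ \big|\ I\big]\Big\}.$$

Write $\nabla_eY(\theta)=Y(\theta+e)-Y(\theta)$, and let $1\le d\le\sqrt n$. Let $(\theta,e,u)$ range over $n^{Cd}$ balls of dimension at most $Cd$ and polynomial radius. The balls may depend on the observations outside $I$. Then

$$\nabla_eY(\theta)\prec\sqrt d\,n^{-3/16}\|e\|,\tag{8}$$

$$\nabla_e\nabla_uY(\theta)\prec\sqrt d\,n^{-1/4}\|e\|\|u\|^{1/2}+d\,n^{-1/2}\|e\|.\tag{9}$$

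Both follow from the Bernstein bound with $b=C\|e\|/\sqrt n$. For (8), the total variance is at most $|I|\|e\|^2/n$.

For (9), the second difference of $|y|$ with steps $\alpha,\alpha'$ is bounded by $2\min(|\alpha|,|\alpha'|)$ and vanishes for $|y|>|\alpha|+|\alpha'|$. Its squared integral is therefore at most $C\alpha^2|\alpha'|$. The conditional density of $V_i$ is at most $Cn/|I|$, so the total variance is at most $Cn^{-1/2}\|e\|^2\|u\|$.

The error in (7) is much larger than $n^{-1/4}$. The next lemma shows that differences of $G$ can be approximated more accurately.

**Lemma 3.** *Let $A$ be an initial segment, $m=|S\triangle A|\le n^{0.12}$ and $u=\theta^S-\theta^A$. Then*
$$G(S)-G(A)=\sum_{j\in S}\frac{g_j^2}{2h}-\sum_{j\in A}\frac{g_j^2}{2h}+Y(\theta^S)-Y(\theta^A)+O_\prec\big(n^{-0.27}\|u\|^{1/2}+mn^{-0.36}\big).$$

*Proof.* Assume $m\ge1$. Given $g$ and the informative variables, the noise entries of $w_i$ are independent normals with means $O_\prec(n^{-1/2})$ and variances at most one. There are at most $p+1$ initial segments, so $\theta^A\cdot w_i\prec n^{1/12}$.

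Let $\theta$ be supported on $S_*\cup S$, with $\|\theta-\theta^S\|\le1$. Then $\theta\cdot w_i\prec n^{1/12}+m$, so w.o.p. $|\theta\cdot w_i|<n^{1/8}$ for all $i$. The terms $r(V_i,\cdot)$ with $i\notin I$ therefore vanish in (6), and

$$M(\theta)=g\cdot\theta-\tfrac12\theta^\top H\theta+\nu\cdot\theta+Y(\theta)+R(\theta)+O_\prec(n^{-2/3}).\tag{10}$$

Here $\nu=n^{-1/2}\sum_{i\in I}\{\chi_i-\operatorname{sign}(V_i)w_i\}$ is supported on $S_*$, and $\|\nu\|\prec n^{-3/16}$. The polynomial $R$ has Lipschitz constant $O_\prec(n^{-1/3})$. The same expansion holds with $A$ in place of $S$.

Put $e=\hat\theta^S-\theta^S$ and $E(S)=G(S)-M(\theta^S)\ge0$. By (7), $\|e\|\le1$ w.o.p., so

$$E(S)=-\tfrac12e^\top He+\nu\cdot e+\nabla_eY(\theta^S)+O_\prec(n^{-1/3}\|e\|+n^{-2/3}).$$

Now (8) with $d\prec n^{1/6}$ gives $\|e\|\prec n^{-5/48}$. The last error term is thus $O_\prec(n^{-7/16})$.

Write $e=e'+e''$, where $e''$ is the part on $S\setminus A$. The vector $\theta^A+e'$ is a candidate in the maximization defining $G(A)$. Since $H$ is diagonal and $\nu\cdot e''=0$,

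$$E(S)-E(A)\le-\tfrac h2\|e''\|^2+\nabla_{e''}Y(\theta^S)+\nabla_{e'}\nabla_{u+e''}Y(\theta^A)+O_\prec(n^{-7/16}).$$

There are at most $n^{Cm}$ pairs $(A,S)$, and $e''$ has at most $m$ coordinates. So (8) applies with $d=m$. Using also (9) with $d\prec n^{1/6}$, the right side is at most

$$-\tfrac h2\|e''\|^2+O_\prec\Big(\sqrt m\,n^{-3/16}\|e''\|+n^{-13/48}\big(\|u\|^{1/2}+\|e''\|^{1/2}\big)+n^{-7/16}\Big).$$

Maximizing over $\|e''\|$ gives $O_\prec(n^{-13/48}\|u\|^{1/2}+mn^{-13/36})$. The same argument bounds $E(A)-E(S)$.

Finally, evaluate (10) at $\theta^S$ and $\theta^A$. We have $\nu\cdot u=0$, and the contribution of $R$ is absorbed because $\|u\|\prec n^{0.06}$. ∎

### D. Drop-outs come from isolated triples

Reparametrize the penalty by $x\ge0$, where $c_nx^2/(2h)=n\lambda$. W.o.p., $\lambda_n$ corresponds to a value within $n^{-0.3}$ of $x_*$. For $\lambda_n\le\lambda\le\lambda_0$, the active noise set $S$ maximizes $G(S)-x^2|S|/(2h)$.

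**Lemma 4.** *Let $A=\{j>s:|g_j|>x\}$. Uniformly over this range of penalties, every $j\in S\triangle A$ satisfies $\zeta_j:=\big||g_j|-x\big|\prec n^{-0.18}$.*

*Proof.* Put $k=\max(|S|,|A|,n^{1/6})$. Optimality of $S$ and (7) give

$$\sum_{j\in S\triangle A}|g_j^2-x^2|\prec k\rho_k.$$

Every $j\in S$ with $g_j^2<x_*^2-2$ contributes at least one to this sum. Hence $k\prec n^{1/6}+k\rho_k$. As $\rho_k\le2n^{-\delta/4}$, we get $k\prec n^{1/6}$. The sum is then at most one w.o.p., and so is $\sum\zeta_j^2$.

At most $n^{1/9}$ of the $\zeta_j$ exceed $n^{-1/18}$. Only $O_\prec(n^{1/9})$ scores lie within $n^{-1/18}$ of $x$. Thus $m=|S\triangle A|\prec n^{1/9}$, and Lemma 3 applies.

Put $b=n^{-0.18}$ and note that $n^{-0.27}\|u\|^{1/2}\le b\|u\|+b^2$. Optimality, Lemma 3 and (8) give

$$x\|\zeta\|_1+\|\zeta\|_2^2\le2\sum_{j\in S\triangle A}|g_j^2-x^2|\prec b\sqrt m\,\|u\|+mb^2.$$

Since $\|u\|\le C(x\sqrt m+\|\zeta\|_2)$, we obtain $x\|\zeta\|_1+\|\zeta\|_2^2\prec m(xb+b^2)$. The average $\bar\zeta$ therefore satisfies $x\bar\zeta+\bar\zeta^2\prec xb+b^2$, so $\bar\zeta\prec b$.

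At least $m/2$ scores lie within $2\bar\zeta$ of $x$. An interval of this length contains $O_\prec(1)$ scores. Hence $m\prec1$, and $\max_j\zeta_j\le m\bar\zeta\prec b$. ∎

Put $b_n=n^{-0.175}$, so that $n^{1/6}b_n=n^{-1/120}$. Sort the scores and cut at every gap longer than $b_n$. We call the resulting sets of variables *blocks*. By the intensity bound, with probability tending to one:

- No score lies within $b_n$ of $x_*$, in $[x_*,n^{-0.17}]$, or above $\log n$.
- Every block above $x_*$ has at most $21$ elements, since the expected number of runs of length $22$ is $O(n^{1/6-21/120})$.

Let $T$ be such a block, and let $A$ be the union of the higher blocks. By Lemma 4, the active noise set changes from $A$ to $A\cup T$ as $x$ passes the block, and remains between these two sets. It is constant between blocks. So $N(\lambda_n)$ is the total number of drop-outs of the functions

$$J_T(B)=G(A\cup B)-G(A),\qquad B\subset T.$$

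A block of size at most two has no drop-out. A block of size three has at most one, and its path is then $\emptyset,\{1\},\{2,3\},\{1,2,3\}$ up to relabeling.

Call the variable of smallest index in $T$ its *leader*, and let $y$ be its score. To *freeze* $T$ means to replace $g_j$ by $y\operatorname{sign}g_j$, for $j\in T$, in the definition of $\theta^S$. Freeze $T$, and possibly a bounded number of other blocks. Write $\bar\theta^S$ for the result, and put

$$W_T(B)=Y(\bar\theta^{A\cup B})-Y(\bar\theta^A).$$

The function $W_T$ does not depend on the scores of the non-leaders in the frozen blocks. Indeed, $A$ consists of the unfrozen variables with score above $y$ and the frozen blocks whose leader has score above $y$. This will let us integrate over the non-leaders' scores with $W_T$ held fixed.

Freezing moves $\theta^S$ by $O(b_n)$. By (8), it changes $Y$ by $O_\prec(n^{-0.36})$. Lemma 3 therefore gives

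$$J_T(B)=\sum_{j\in B}\frac{g_j^2}{2h}+W_T(B)+O_\prec\big(n^{-0.27}y^{1/2}+n^{-0.36}\big).\tag{11}$$

For $y\ge n^{-0.17}$, the bounds (8) and (9) with $d=1$ give

$$W_T(B)\prec n^{-3/16}y,\qquad W_T(B)-\sum_{j\in B}W_T(\{j\})\prec n^{-1/4}y^{3/2}.\tag{12}$$

**Lemma 5.** *With probability tending to one, every block above $x_*$ that has a drop-out has size three and leader score $y\ge n^{-0.01}$.*

*Proof.* Put $\tau_j=g_j^2/(2h)+W_T(\{j\})$ and

$$\epsilon(y)=n^{-1/4}y^{3/2}+n^{-0.27}y^{1/2}+n^{-0.36}.$$

By (11), (12) and Proposition 1(b), a drop-out forces three of the $\tau_j$ to lie within $O_\prec(\epsilon(y))$ of each other.

Fix a candidate block of size $m$, with $3\le m\le21$. Condition on everything except the scores of its non-leaders. These scores must lie within $21b_n=o(y)$ of $y$, where $\tau_j$ increases in $|g_j|$ at rate at least $cy$. Among any three indices, two are non-leaders. Given the third, each of their scores is confined to an interval of length $O_\prec(\epsilon(y)/y)$.

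Summing over candidates, the expected number of blocks of size $m$ with a drop-out and leader score in $dy$ is

$$O_\prec\big(n^{m/6}b_n^{m-3}\epsilon(y)^2y^{-2}\big)\,dy=O_\prec\Big(n^{-(m-3)/120}\big(y+n^{-0.04}y^{-1}+n^{-0.22}y^{-2}\big)\Big)\,dy.$$

For $m\ge4$, the integral over $[n^{-0.17},\log n]$ tends to zero. For $m=3$, so does the integral over $[n^{-0.17},n^{-0.01}]$. ∎

This proves the description of the drop-outs in Theorem 1.

### E. The Poisson limit

We first record some properties of $\operatorname{Ar}$. It is unchanged when a constant or an additive set function is added to $W$. It thus depends only on the Walsh coefficients

$$\widehat W(D)=\frac18\sum_B(-1)^{|B\cap D|}W(B),\qquad|D|\ge2.$$

Proposition 1(b) gives $\operatorname{Ar}(W)\le C\max_{|D|\ge2}\widehat W(D)^2$, so $\kappa_0<\infty$.

Consider the function equal to $3$ on $\{1\}$, to $5$ on $\{2,3\}$ and $\{1,2,3\}$, and to zero elsewhere. It has a drop-out, as do all nearby functions. Since $(\gamma_D)$ has a positive density, $\kappa_0>0$.

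Define

$$\sigma(y)^2=\frac23\sqrt{\frac2\pi}\,\frac{\phi(a)}{\sqrt n}\Big(\frac yh\Big)^3.$$

**Lemma 6.** *Fix $q\ge1$. For $t=1,\dots,q$, take a deterministic vector $\theta_t$, a triple $T_t$ with prescribed signs, and $y_t\in[n^{-0.01},\log n]$. With $\mathbf e_j$ the coordinate vectors, put*
$$W_t(B)=Y\Big(\theta_t+\frac{y_t}h\sum_{j\in B}\pm\mathbf e_j\Big)-Y(\theta_t),\qquad B\subset T_t.$$
*The variables $\widehat W_t(D)/\sigma(y_t)$, $|D|\ge2$, have bounded moments of every order. Suppose also that the $\theta_t$ agree on $S_*$, have norms at most $n^{0.1}$, and have mutual distances at least $n^{0.06}$. Then these variables converge jointly to $q$ independent copies of $(\gamma_D)$.*

*Proof.* Put $c_B=(-1)^{|B\cap D|}/8$ and $\alpha_B=y_t(h\sqrt n)^{-1}\sum_{j\in B}\pm x_{ij}$. Then $\widehat W_t(D)$ is the centered sum over $i\in I$ of the independent terms

$$k_D(\ell_i(\theta_t)),\qquad\text{where }k_D(z)=\sum_Bc_B|z+\alpha_B|.$$

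Since $\sum c_B=\sum c_B\alpha_B=0$, the function $k_D$ vanishes for $|z|>\max_B|\alpha_B|$. It is also bounded by $\max_B|\alpha_B|$.

Integrating first over $V_i$, the sum of the $m$-th absolute moments of the terms is at most

$$C_mn(y_t/\sqrt n)^{m+1}\le C_m'\,\sigma(y_t)^m(y_t\sqrt n)^{1-m/2}.$$

Rosenthal's inequality gives the moment bounds, and Lyapunov's condition holds. Each term is non-zero with probability $O(y_tn^{-1/8})$, so centering has a negligible effect on the covariances.

We have $k_D''=2\sum_Bc_B\delta_{-\alpha_B}$ as a distribution, and $k_D$ is the second derivative of $\frac16\sum_Bc_B|z+\alpha_B|^3$. Two integrations by parts give

$$\int k_Dk_{D'}\,dz=\frac13\sum_{B,B'}c_Bc'_{B'}|\alpha_B-\alpha_{B'}|^3.$$

Because $\|\theta_t\|\le n^{0.1}$, the relevant values of $V_i$ lie w.o.p. in $[-n^{-3/8},n^{-3/8}]$. There the conditional density of $V_i$ is $(1+o(1))n\phi(a)/|I|$. Using $\mathbb E|Z|^3=2\sqrt{2/\pi}$, the normalized covariance tends to

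$$\sum_{B,B'}c_Bc'_{B'}|B\triangle B'|^{3/2}=\mathbf 1_{\{D=D'\}}\,\frac18\sum_{E\subset\{1,2,3\}}(-1)^{|E\cap D|}|E|^{3/2}.$$

These are the covariances of $(\gamma_D)$.

For $t\ne t'$, two terms with the same $i$ can both be non-zero only if $|(\theta_t-\theta_{t'})\cdot w_i|\le\log^3n$, apart from an event of negligible probability. This condition does not involve $V_i$ and has probability at most $n^{-0.05}$. Integrating over $V_i$ and applying Cauchy–Schwarz shows that the covariance is $o(\sigma(y_t)\sigma(y_{t'}))$. The multivariate Lyapunov theorem completes the proof. ∎

Put $y_*=\max(x_*,n^{-0.01})$. Let $N'$ count the blocks of size three that have a drop-out and leader score in $[y_*,\log n]$. By Section D, $N'=N(\lambda_n)$ with probability tending to one. We show that the $q$-th factorial moment of $N'$ tends to $\Lambda^q$.

**Removing the approximation error.** For such a block, the error in (11) is w.o.p. at most $n^{-0.005}\sigma(y)$. Label the leader $1$. Up to this error and a multiple of $|B|$, the function $J_T/\sigma(y)$ has the form (2), with

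$$W=\frac{W_T}{\sigma(y)},\qquad t_j=\frac{g_j^2-y^2}{2h\sigma(y)}.$$

Define $\operatorname{Ar}_n^+$ and $\operatorname{Ar}_n^-$ like $\operatorname{Ar}$, but require a drop-out for some, respectively every, function within $n^{-0.005}$ of (2). Both depend only on the $\widehat W(D)$ with $|D|\ge2$, and both are at most $C(1+\max_{|D|\ge2}\widehat W(D)^2)$.

The presence of a drop-out is determined by the signs of finitely many linear forms, so it is locally constant almost everywhere. By Fubini's theorem and dominated convergence, for almost every value of $W_\infty$ we have $\operatorname{Ar}_n^\pm(W_n)\to\operatorname{Ar}(W_\infty)$ whenever $W_n\to W_\infty$. Lemma 6, the extended continuous mapping theorem and uniform integrability now give

$$\mathbb E\prod_{t=1}^q\operatorname{Ar}_n^\pm\big(W_t/\sigma(y_t)\big)\to\kappa_0^q.\tag{13}$$

This holds along every sequence satisfying the hypotheses of Lemma 6, and hence uniformly. Without the conditions on the $\theta_t$, the expectation remains bounded.

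**Integrating over the scores.** The factorial moment is a sum over ordered $q$-tuples of disjoint triples. Fix one tuple and freeze its triples. Condition on the observations in $I$, the first $s$ coordinates of $g$, all signs of the $g_j$, and all scores except those of the $2q$ non-leaders. The frozen functions $W_t=W_{T_t}$ are then fixed.

For a score within $2b_n$ of its leader's score $y$, the corresponding $t_j$ has density $(1+o(1))\,2\phi(y)h\sigma(y)/y$. So the conditional probability that all $q$ triples are counted is at most

$$(1+o(1))\prod_{t=1}^q\Big(\frac{2\phi(y_t)h\sigma(y_t)}{y_t}\Big)^2\operatorname{Ar}_n^+\big(W_t/\sigma(y_t)\big).\tag{14}$$

Here we may ignore the failure of w.o.p. events, since there are at most $p^{3q}$ tuples.

The same expression with $\operatorname{Ar}_n^-$ is a lower bound, provided that $\max_B|W_t(B)|\le n^{-0.18}y_t$ and that no other conditioned score lies within $4b_n$ of a leader's score. Indeed, by Proposition 1(b), a drop-out then forces the non-leaders to lie within $O(n^{-0.18})=o(b_n)$ of their leader. Each triple is thus automatically a block.

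There are $\binom{p-s}3\le p^3/6$ triples, with asymptotic equality if $\Lambda>0$. A leader's score has density $(1+o(1))2\phi(y)$. Apart from its area factor, each triple therefore contributes the weight

$$\frac{p^3}6\,\{2\phi(y)\}^3\Big(\frac{h\sigma(y)}y\Big)^2dy=\frac{4}{9\pi^2}\,\frac{\phi(a)}h\,\frac{p^3}{\sqrt n}\,ye^{-3y^2/2}\,dy.\tag{15}$$

Since $\phi(a)/h\to\omega/\{2(1-\omega)\}$, the integral of (15) over $[y_*,\log n]$ tends to $\Lambda/\kappa_0$. If $\Lambda=0$, the upper bound already gives $\mathbb EN'\to0$.

Suppose $\Lambda>0$. Under the normalized product of the weights (15), the $y_t^2-y_*^2$ are asymptotically independent exponential variables. With probability tending to one, the $y_t$ are at least $\log^{-2}n$ apart, and the intensity of scores between them is at least $n^{1/6}/\log n$. There are then, with probability tending to one, at least $n^{0.16}$ scores between any two leaders, each at least $n^{-0.01}$.

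The base points $\bar\theta^{A}$ of the triples are consequently at least $n^{0.06}$ apart. They agree on $S_*$, and their norms are $O_\prec(n^{1/12})$, so (13) applies. The two provisos for the lower bound also hold with probability tending to one, by (12) and $n^{1/6}b_n\to0$. The excluded configurations contribute $o(1)$ by the moment bounds of Lemma 6.

Combining (13)–(15),

$$\mathbb E\,N'(N'-1)\cdots(N'-q+1)\to\Lambda^q\qquad\text{for every }q\ge1.$$

Thus $N'$ converges to the Poisson law with mean $\Lambda$, and Theorem 1 is proved. ∎

### F. Proof of Theorem 2

**Construction.** Put $n=L+2$. For $b\in(0,\infty)^{n-1}$, let $z(b)\in\mathbb R^n$ be the vector with partial sums

$$P_t=\sqrt{b_t\,t(n-t)}\quad(1\le t<n),\qquad P_0=P_n=0.$$

It is centered, and splitting it after observation $t$ gives a between-cluster sum of squares of $nb_t$.

Choose $\rho>0$ so that $z(\rho\mathbf 1)$ has variance one. This vector is a discrete analogue of Student's $t_2$ law, and all its $n-1$ threshold splits are equally good. Its partial sums are strictly concave, so its entries are strictly decreasing. Every other partition therefore gives strictly less than $n\rho$.

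Near $\rho\mathbf 1$, the squared norm of $z(b)$ is strictly increasing in each $b_t$, because its derivative in $P_t$ is $2(2P_t-P_{t-1}-P_{t+1})>0$. For variable $j$, take the column $z(b)$ with

$$b_t=\rho+\varepsilon\,\mathbf 1_{\{j\in S_t\}}|S_t|^{-1/2},\qquad t=1,\dots,L.$$

For small $\varepsilon>0$, the implicit function theorem supplies a value $b_{n-1}\le\rho$, close to $\rho$, that restores variance one. By continuity, partitions other than threshold splits still give less than $n\rho$ in every column. Hence

$$\frac{F(S)}n=\rho|S|+\varepsilon\max_{1\le t\le L}\frac{|S\cap S_t|}{\sqrt{|S_t|}}.$$

Write $\lambda=\rho+\varepsilon u$. For $u>0$ and fixed $t$, the best $S$ is $S_t$ or $\emptyset$, uniquely except at one value of $u$. The active set is thus the $S_t$, $0\le t\le L$, that maximizes $\sqrt{|S_t|}-u|S_t|$. By strict concavity of the square root, these sets all occur, in order. For $u\le0$, the full set is the unique maximizer.

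**Lower bound.** For large $p$, there are $\prod_t\binom pt\ge2^{p^2/10}$ sequences with $|S_t|=t$. Suppose one of them is the path of a standardized dataset with $n<p$ observations. For each $t$, choose a penalty $\lambda^{(t)}$ at which $S_t$ is the unique active set, together with an optimal partition. There are at most $2^{np}$ possible lists of partitions.

Variable $j$ belongs to $S_t$ exactly when its between-cluster sum of squares for the $t$-th partition exceeds $n\lambda^{(t)}$. Equality cannot occur, by uniqueness. Given the partitions, the sequence is therefore determined by the strict signs of $p^2$ quadratic polynomials in the $(n+1)p$ data entries and penalties.

By Warren (1968), $m$ real polynomials of degree at most $d$ in $k\le m$ variables have at most $(4edm/k)^k$ strict sign patterns. So at most

$$2^{np}\Big(\frac{8ep}{n+1}\Big)^{(n+1)p}$$

sequences occur with $n$ observations. For a sufficiently small $c>0$ and large $p$, the sum of these bounds over $n<cp$ is below $2^{p^2/10}$. ∎
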